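\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\KK{\mathbb{K}}
\def\RR{\mathbb{R}}
\def\e{\varepsilon}
\def\vt{\vartheta}
\def\dd{{\rm d}}

\begin{document}
\title{Minimax Risk for Partially Observed Linear Systems\\ with Random Initial Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden linear system of order $n$ with unknown coefficients starts from a Gaussian initial value and is observed through one output. The noise in both equations is of size $\e\to0$. The coefficients can be estimated at rate $\e$, but already for $n=1$ the limit law is Cauchy and does not determine the mean square error. We show that the minimax mean square error is of order $\e^{2/(n+1)}$ for odd $n$ and $(\e^2\ln(1/\e))^{1/n}$ for even $n$, while the maximum likelihood estimator (MLE) achieves only $\e^{1/n}$. We also find the minimax orders of the deviation probabilities and of all moments in a neighbourhood of every parameter value. A single estimator attains all of them and coincides with the MLE with probability tending to one.
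\end{abstract}

\section{Introduction}

Let the observed process $X=(X_t,0\le t\le T)$ and the hidden process $Y_t\in\RR^n$ satisfy
\begin{align}
\dd X_t&=fY_t^{(1)}\,\dd t+\e\sigma\,\dd W_t,& X_0&=0,\label{X}\\
\dd Y_t&=A(\vt)Y_t\,\dd t+\e B\,\dd V_t,& Y_0&\sim{\cal N}(0,\Sigma).\label{Y}
\end{align}
The Wiener processes $W,V$ and the vector $Y_0$ are independent, and $Y^{(1)}$ is the first coordinate of $Y$. The companion matrix $A(\vt)$ has ones just above the diagonal, last row $(\vt_n,\dots,\vt_1)$ and zeros elsewhere. Its characteristic polynomial is
\[
{\cal P}_\vt(z)=z^n-\vt_1z^{n-1}-\dots-\vt_n .
\]
Only $\vt\in\Theta\subset\RR^n$ is unknown, $T$ is fixed and $\e\to0$.

For a known initial value, under the usual regularity conditions, the estimators in such models are asymptotically normal and have mean square error of order $\e^2$ \cite{Kut94,KZ21}. The system \eqref{X}, \eqref{Y} with $n=1$ was studied by Kutoyants \cite{Kut25} in connection with adaptive filtering. He found that the experiment is locally asymptotically mixed normal and that the limit of the normalized error is a Gaussian variable divided by $Y_0$. This limit has no mean.

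We ask how large the mean square error really is. The local theory of mixed normal experiments \cite{Jeg83} tells us only that it is much larger than $\e^2$. If $\Theta$ is compact and has an interior point at which ${\cal P}_\vt=(z-a)^n$, the answer is
\begin{equation}\label{main}
\inf_{\bar\vt}\sup_{\vt\in\Theta}\Ex_\vt|\bar\vt-\vt|^2\asymp
\begin{cases}
\e^{2/(n+1)},& n\text{ odd},\\[2pt]
\bigl(\e^2\ln(1/\e)\bigr)^{1/n},& n\text{ even},
\end{cases}
\end{equation}
whereas the MLE $\hat\vt$ satisfies
\begin{equation}\label{mainML}
\sup_{\vt\in\Theta}\Ex_\vt|\hat\vt-\vt|^2\asymp\e^{1/n}.
\end{equation}
So for every $n\ge2$ the MLE misses the minimax order by a power of $\e$.

We also solve the problem in a small fixed neighbourhood of any parameter value. For example, for an oscillator ($n=2$) the orders of the mean square error are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & underdamped & overdamped & critically damped\\ \hline
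minimax & $\e^2\ln(1/\e)$ & $\e$ & $\e\sqrt{\ln(1/\e)}$\\
MLE & $\e^2\ln(1/\e)$ & $\e$ & $\sqrt\e$
\end{tabular}
\end{center}

The exponents have a simple explanation. The Laplace transform of the noiseless output is a fraction with denominator ${\cal P}_\vt$ and a random numerator. With probability of order $\e^{1/m}$, a zero of the numerator comes so close to an $m$-fold real pole that one pole becomes invisible. The likelihood then says almost nothing about its position. A good estimator places it in the largest visible cluster of poles. This rule fails most often when the $n-1$ visible poles form two clusters of nearly equal size, which gives the exponent $1/\lceil n/2\rceil$. For even $n$ the sizes are unequal, and the protection of the larger cluster costs a logarithm.

Identifiability from one trajectory with a generic initial value or input is treated in \cite{SRS14,BHOT26}. Almost common roots are a classical source of weak identification in ARMA models \cite{AC12}. The worst-case recovery of clustered exponents under bounded noise is studied in \cite{AGY17,BGY21}.

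The closest work on average risk known to us is that of Wen, Lu, Jiang and Chui \cite{WLJC26}. They obtain the order of the Bayes risk for closely spaced sources with random phases, when the amplitudes stay away from zero and all gaps are comparable. Their answer also depends on a parity. It is given by an averaged truncated Cram\'er--Rao bound and is attained by least squares. Our orders for simple roots are of the same nature. At multiple roots the situation is different, as \eqref{main} and \eqref{mainML} show: the best fit to the data no longer gives the best order.

Two ideas in the proofs come from other problems. Grouping points at a suitable scale is used for finite mixtures in \cite{HK18}, where pointwise and minimax rates also differ. The logarithm arises from unequal demands under two hypotheses, as in adaptive estimation \cite{Lep90,BL96}.

We proceed in four steps. We first compare two systems with deterministic initial values and close outputs. This comparison leads to a penalized minimum distance estimator (Theorem \ref{T1}). We then prove matching lower bounds (Theorem \ref{T2}). Finally we find the risk of the MLE and correct it (Theorem \ref{T3}).

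\section{Model of observations}

We study \eqref{X}, \eqref{Y} under the following assumptions.

Conditions ${\cal A}$. {\it We have $f\ne0$ and $\sigma>0$, the matrix $\Sigma$ is positive definite, and $B$ is arbitrary. The set $\Theta$ is compact and satisfies one of two conditions.
\begin{description}
\item[${\cal A}_1$.] It has an interior point $\vt^*$ with ${\cal P}_{\vt^*}=(z-a)^n$, $a\in\RR$.
\item[${\cal A}_2$.] It is a ball of sufficiently small fixed radius with an arbitrary centre $\vt^*\in\RR^n$.
\end{description}}

Throughout, $\e$ is sufficiently small. The positive constants $c,C$ may change from line to line and depend only on the model and on the exponent $p$ of the loss. The sign $\asymp$ means two-sided bounds with such constants. The norm of a polynomial is the largest modulus of its coefficients.

We call $\omega=(\vt,y)\in\Theta\times\RR^n$ a {\it system}. The law of $X$ given $Y_0=y$ is $\Pb_\omega$, and $\Pb_\vt$ refers to the random initial value. Under $\Pb_\omega$,
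\[
X=x_\omega+\e Z,\qquad x_\omega(t)=\int_0^tg_\omega(s)\,\dd s,\qquad g_\omega(t)=f\bigl(e^{tA(\vt)}y\bigr)^{(1)},
\]
where the Gaussian process $Z$ does not depend on $y$ or $\e$. For any system define the residual
\[
\xi(\omega)=1+\e^{-1}\|X-x_\omega\|_\infty .
\]
Its value $\xi=1+\|Z\|_\infty$ at the true system is independent of $Y_0$. Integration by parts gives $\|Z\|_\infty\le C(\|W\|_\infty+\|V\|_\infty)$, so we can fix $\kappa>0$ with
\begin{equation}\label{fer}
\sup_{\vt\in\Theta}\Ex_\vt e^{4\kappa\xi^2}<\infty .
\end{equation}

We split a system into {\it blocks}. Under ${\cal A}_1$ there is one block, with denominator ${\cal P}_\vt$. Under ${\cal A}_2$ we surround the distinct roots of ${\cal P}_{\vt^*}$ by disjoint closed discs of equal radii. There is one block for each root $a_j$ with ${\rm Im}\,a_j\ge0$. Its denominator $P^{(j)}$ is the monic factor of ${\cal P}_\vt$ whose roots lie in the disc around $a_j$. The degree $m_j$ of this factor is the multiplicity of $a_j$. Its coefficients lie in $\KK=\RR$ if $a_j$ is real and in $\KK=\mathbb C$ otherwise, and we put $\beta_j=1$ and $\beta_j=2$ respectively. Under ${\cal A}_1$ the block has $m=n$, $\beta=1$.

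The factors are coprime, so $\vt\mapsto(P^{(j)})_j$ is a diffeomorphism near $\vt^*$. The radius in ${\cal A}_2$ is chosen so that all this holds in a neighbourhood of $\Theta$. In both cases
\begin{equation}\label{par}
|\vt-\vt'|\asymp\sum_j\|P^{(j)}-P'^{(j)}\| .
\end{equation}

The Laplace transform of $g_\omega$ is the sum of the partial fractions $Q^{(j)}/P^{(j)}$, $\deg Q^{(j)}<m_j$, and of the conjugate fractions for the complex blocks. The map $y\mapsto(Q^{(j)})_j$ is a real linear bijection which is continuous in $\vt$. Hence this map and its inverse are bounded uniformly on $\Theta$.

For two systems put $N^{(j)}=Q^{(j)}P'^{(j)}-Q'^{(j)}P^{(j)}$. Then, with norms taken on $[0,T]$,
\begin{equation}\label{norms}
\|g_\omega-g_{\omega'}\|_{C^1}\asymp\|g_\omega-g_{\omega'}\|_2\asymp\|x_\omega-x_{\omega'}\|_\infty\asymp\sum_j\|N^{(j)}\| .
\end{equation}
Indeed, $g_\omega-g_{\omega'}$ is the entire function whose Laplace transform has the partial fractions $N^{(j)}/(P^{(j)}P'^{(j)})$. For fixed $\vt,\vt'$ each expression in \eqref{norms} therefore defines a norm on the space of all vectors $(N^{(j)})_j$ with $\deg N^{(j)}<2m_j$. These norms are continuous in $(\vt,\vt')$, and $\Theta^2$ is compact.

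When one block is fixed we omit the index $j$.

\subsection{Deterministic initial value}

\subsubsection{Likelihood ratio}

The law of $Z$ depends on $\vt$. The next lemma shows that this has only a bounded effect on the likelihood.

\begin{lemma}\label{L1}
The density $L_\omega(X)$ of $\Pb_\omega$ with respect to the law of $\e\sigma W$ has a version, continuous in $\omega$, such that for all $X,\omega,\omega'$
\[
-C\xi(\omega)^2-\frac{C}{\e^2}\|g_{\omega'}-g_\omega\|_2^2\le\ln\frac{L_{\omega'}(X)}{L_\omega(X)}\le C\xi(\omega)^2-\frac{c}{\e^2}\|g_{\omega'}-g_\omega\|_2^2 .
\]
\end{lemma}

\begin{proof}
Dividing $X,y,y'$ by $\e$, we may assume $\e=1$. For $y=0$ the Kalman--Bucy equations and the innovation form of the likelihood \cite[Chapters 7 and 10]{LS} give
\[
\sigma^2\ln L_{\vt,0}(X)=\int_0^TM_t\,\dd X_t-\frac12\int_0^TM_t^2\,\dd t,\qquad M_t=\int_0^tK_\vt(t,s)\,\dd X_s .
\]
Here $M_t$ is the conditional mean of $fY^{(1)}_t$, and the kernel is smooth in $(\vt,t,s)$. We have $M_t=K_\vt(t,t)X_t-\int_0^t\partial_sK_\vt(t,s)X_s\,\dd s$. The It\^o formula for $K_\vt(t,t)X_t^2$ and one more integration by parts yield
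\[
\sigma^2\ln L_{\vt,0}(X)=b_\vt+\Gamma_\vt(X,X),\qquad b_\vt=-\frac{\sigma^2}{2}\int_0^TK_\vt(t,t)\,\dd t,
\]
where $\Gamma_\vt$ is a bounded symmetric bilinear form on $C[0,T]$, continuous in $\vt$. For a smooth path $U=\int_0^\cdot v$ the same computation has no It\^o term. Thus $\Gamma_\vt(U,U)=\langle K_\vt v,v\rangle-\frac12\|K_\vt v\|_2^2$, where $K_\vt$ denotes the Volterra operator.

By the Cameron--Martin formula,
\[
\sigma^2\ln L_\omega(X)=b_\vt+\Gamma_\vt(X-x_\omega,X-x_\omega)+\int_0^Tg_\omega\,\dd X-\frac12\|g_\omega\|_2^2,
\]
with the integral defined by parts. Put $Z=X-x_\omega$ and $v=g_{\omega'}-g_\omega$. Then
\begin{align*}
\sigma^2\ln\frac{L_{\omega'}}{L_\omega}&=b_{\vt'}-b_\vt+\Gamma_{\vt'}(Z-U,Z-U)-\Gamma_\vt(Z,Z)+\int_0^Tv\,\dd Z-\frac12\|v\|_2^2\\
&=-\frac12\|v-K_{\vt'}v\|_2^2+O\bigl(\xi(\omega)^2+\xi(\omega)\|v\|_{C^1}\bigr).
\end{align*}
The Volterra kernels are uniformly bounded, so $\|v-K_{\vt'}v\|_2\asymp\|v\|_2$. By \eqref{norms}, $\|v\|_{C^1}\le C\|v\|_2$, and Young's inequality finishes the proof.
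\end{proof}

\subsubsection{Two systems with close outputs}

Fix a block $(P,Q)$ of a system $\omega$. Let $\lambda_1,\dots,\lambda_m$ be the roots of $P$, counted with multiplicity, and let $k=\lceil m/2\rceil$. Square brackets denote divided differences, with repeated nodes allowed. We use Newton's interpolation formula and the Leibniz rule \cite{dB05}
\[
(\phi_1\phi_2)[z_0,\dots,z_i]=\sum_{l=0}^i\phi_1[z_0,\dots,z_l]\,\phi_2[z_l,\dots,z_i].
\]
Introduce
\[
h=\min_i\frac{|Q(\lambda_i)|}{1+|y|},\qquad h_1=\min_{i\ne l}\frac{|Q[\lambda_i,\lambda_l]|}{1+|y|},\qquad D=\max_{i,l}|\lambda_i-\lambda_l|,
\]
the last two for $m\ge2$. These are bounded continuous functions of $\omega$. The number $h$ measures how well the initial value excites the weakest mode.

Part (a) below is a stability estimate with $h^m$. The main point is part (b): for at least one of the two systems, about half of this power suffices.

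\begin{proposition}\label{P1}
Let $(P,Q)$ and $(P',Q')$ be corresponding blocks of $\omega$ and $\omega'$, with $P\ne P'$. Put $N=QP'-Q'P$ and $\delta=\|N\|$.

{\rm(a)} We have $(1+|y|)\,h^m\,\|P-P'\|\le C\delta$.

{\rm(b)} If $m\ge2$, there is $\rho\ge c\|P-P'\|$ for which one of the following holds:
\begin{enumerate}
\item[\rm(i)] for one of the systems, $\rho\le D$ and $D\rho^m\min(1,h/\rho)^{\lfloor m/2\rfloor}\le C\delta$;
\item[\rm(ii)] $m$ is odd and, for both systems, $\rho\le D$ and $D\rho^m\min(1,h/\rho)^{k}\le C\delta$;
\item[\rm(iii)] for both systems, $\rho^mh\le C\delta$ and $\rho^{m+1}h_1\le C\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
The roots and the coefficients of $Q/(1+|y|)$ are bounded. Let $h>0$. The Leibniz rule for $Q\cdot Q^{-1}=1$ and induction show that for any $i+1$ of the roots of $P$
\begin{equation}\label{invQ}
\bigl|(1/Q)[z_0,\dots,z_i]\bigr|\le C(1+|y|)^{-1}h^{-i-1}.
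\end{equation}
The polynomial $P'-P$ has degree less than $m$, and $Q(P'-P)\equiv N \pmod P$. So it is the Hermite interpolant of $N/Q$ at the roots of $P$. Newton's formula and \eqref{invQ} give (a), which is trivial for $h=0$.

For (b), let $\rho_*$ be the least number such that the roots of $P$ can be matched with those of $P'$ at distances at most $\rho_*$. Then $c\|P-P'\|\le\rho_*\le C$. Put $\rho=\rho_*/(2m)$ and join two of the $2m$ roots whenever their distance is at most $\rho$. The connected components have diameters less than $\rho_*$. They cannot all contain equally many roots of $P$ and $P'$, since this would give a better matching. Hence $P$ has an excess of roots in some component, and $P'$ has an excess in another.

Suppose that a component ${\cal C}$ contains exactly $s$ roots of $P'$ and more than $s$ roots of $P$. We claim that for the system $\omega$
\begin{equation}\label{excess}
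D\rho^m\min(1,h/\rho)^{s+1}\le C\delta .
\end{equation}
We may assume $h>0$. Factor $P'=P'_{\rm in}P'_{\rm out}$ according to the roots in ${\cal C}$ and outside it. Let $d_\mu>\rho$ be the distance from a root $\mu$ of $P'_{\rm out}$ to ${\cal C}$. Each root of $P$ lies within $\rho_*+\max d_\mu$ of ${\cal C}$. Therefore $D\le C\max d_\mu$ and
\[
\prod_\mu d_\mu\ge cD\rho^{m-s-1}.
\]
Take $s+1$ roots $z_0,\dots,z_s$ of $P$ in ${\cal C}$. In the identity
\[
P'_{\rm in}=\frac{N}{QP'_{\rm out}}+\frac{Q'P}{QP'_{\rm out}}
\]
the divided difference at these nodes equals $1$ for the left side and $0$ for the last term. A divided difference of order $l$ of $1/P'_{\rm out}$ on ${\cal C}$ is at most $C\rho^{-l}\prod d_\mu^{-1}$ in modulus. Together with \eqref{invQ} this gives
\[
\prod_\mu d_\mu\le C\delta\sum_{i+l\le s}h^{-i-1}\rho^{-l}\le C\delta\min(h,\rho)^{-s-1},
\]
which proves \eqref{excess}. There are now three cases.

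Let $D>\rho$ and $D'>\rho$. Take a component with an excess of $P$, containing $s$ roots of $P'$, and a component with an excess of $P'$, containing $s'$ roots of $P$. Counting the roots of $P$ gives $s+1+s'\le m$. If $\min(s,s')+1\le\lfloor m/2\rfloor$, then \eqref{excess} for the corresponding system gives (i). Otherwise $m$ is odd and $s=s'=k-1$, and we get (ii).

Let $D'\le\rho<D$. All roots of $P'$ lie in one component, so a component with an excess of $P$ has $s=0$. This gives (i). The case $D\le\rho<D'$ is symmetric.

Let $D\le\rho$ and $D'\le\rho$. Then the roots of $P$ and the roots of $P'$ form two different components. The divided differences of $Q$ and $N/P'$ at the roots of $P$ agree. Those of orders $0$ and $1$ are bounded by $C\delta\rho^{-m}$ and $C\delta\rho^{-m-1}$. The same holds for $Q'$, and we get (iii).
\end{proof}

\subsection{Random initial value}

For a block of type $(m,\beta)$ put
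\[
r_\e=\e^{1/(m+1)},\qquad \ell(u)=\begin{cases}1,&m\text{ odd},\\ \sqrt{1+\ln^+u},&m\text{ even},\end{cases}
\]
and, with $k=\lceil m/2\rceil$ as before,
\[
\psi(r)=\begin{cases}(\e/r)^{1/m},&0<r\le r_\e,\\[3pt]
r\,\bigl(\e\,\ell(r/r_\e)\,r^{-m-1}\bigr)^{1/k},&r\ge r_\e .\end{cases}
\]
The function $\psi$ decreases and $r^2\psi(r)$ does not decrease, so
\begin{equation}\label{doub}
\psi(r/s)\le s^2\psi(r),\qquad s\ge1 .
\end{equation}
The minimax orders of the deviation probabilities and of the moments will be
\begin{align}
\Psi_\e(r)&=\max_{\rm blocks}\psi(r)^\beta,\nonumber\\
{\cal R}_\e(p)&=\max_{\rm blocks}\Bigl\{\e^p+\e^{\frac{p+\beta}{m+1}}+\bigl(\e\,\ell(1/\e)\bigr)^{\beta/k}\Bigr\},\label{rate}
\end{align}
where the term $\e^p$ is multiplied by $\ln(1/\e)$ if $p=\beta/m$. With this convention the sum of the first two terms has the order of
\begin{equation}\label{int}
\int_\e^{r_\e}r^{p-1}(\e/r)^{\beta/m}\,\dd r .
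\end{equation}

\subsubsection{Penalized minimum distance estimator}

The estimator is built block by block. For a system $\omega$ put $\eta=h/r_\e$. If $m=1$, let $F(\omega)=1$. If $m\ge2$, put $\Delta=D/r_\e$ and $F(\omega)=\max(1,F_1,F_2)$, where
\[
F_1=\min\Bigl\{\Delta,\Bigl(\frac{\ell(\Delta)}{\Delta\eta^k}\Bigr)^{\frac1{m-k}}\Bigr\},\qquad
F_2=\min\Bigl\{\eta^{-\frac1m},\,h_1^{-\frac1{m+1}}\Bigr\}
\]
and $1/0=\infty$. The main term $F_1$ is large only if the roots are spread out and one mode is poorly excited. The criterion is
\[
\Phi(\omega)=e^{\kappa\xi(\omega)^2}F(\omega).
\]
It is continuous with values in $[1,\infty]$. So we can measurably choose, from a countable dense set, a system $\check\omega$ with $\Phi(\check\omega)\le2\inf\Phi$. Let $\check P$ be its denominator in the given block.

After doing this for each block, define $\check\vt$ as a measurable minimizer of $\sum_j\|P^{(j)}-\check P^{(j)}\|$ over $\Theta$. By \eqref{par} its error is at most $C$ times the sum of the block errors.

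\begin{lemma}\label{L2}
If $m\ge2$, then $\|P-P'\|\le Cr_\e\max(\Phi(\omega),\Phi(\omega'))$ for all $X,\omega,\omega'$.
\end{lemma}

\begin{proof}
Let $P\ne P'$ and $\tau=\max(\xi(\omega),\xi(\omega'))$. By \eqref{norms}, $\delta\le C\e\tau$. Take $\rho$ from Proposition \ref{P1} and put $u=\rho/r_\e$. We must show that $u\le C\max(\Phi(\omega),\Phi(\omega'))$. This is clear if $u\le e^{\kappa\tau^2}$. We may therefore assume that $u>1$ and $\tau\le C\sqrt{\ln u}$.

In case (iii) take the system with residual $\tau$. It satisfies $u^m\eta\le C\tau$ and $u^{m+1}h_1\le C\tau$. Hence $u\le C\tau F_2\le C\Phi$.

In case (i) take the system named there, and in case (ii) take the system with residual $\tau$. Then $u\le\Delta$. Put $H=\Delta u^m$. If $\eta\ge u$, we have $u\le H\le C\tau$ and are done. Let $\eta<u$.

In case (ii), $\Delta u^{m-k}\eta^k\le C\tau$, so $u\le C\tau F_1\le C\Phi$. In case (i) with even $m$,
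\[
\Delta u^{m-k}\eta^k\le C\sqrt{\ln u}\le C\ell(\Delta),
\]
so $u\le CF_1$. In case (i) with odd $m$ we have $k\ge2$ and
\[
(\eta/u)^k\le C\bigl(\sqrt{\ln H}/H\bigr)^{k/(k-1)}\le C/H .
\]
Thus $\Delta u^{m-k}\eta^k\le C$, and again $u\le CF_1$.
\end{proof}

\begin{theorem}\label{T1}
Under conditions ${\cal A}$, for all $r>0$ and $p>0$,
\[
\sup_{\vt\in\Theta}\Pb_\vt(|\check\vt-\vt|>r)\le C\Psi_\e(r),\qquad
\sup_{\vt\in\Theta}\Ex_\vt|\check\vt-\vt|^p\le C{\cal R}_\e(p).
\]
\end{theorem}

\begin{proof}
It suffices to treat one block. Below, $h,h_1,\eta,\Delta,F$ refer to the true system $\omega=(\vt,Y_0)$. Note that $\Delta$ is not random. For all $s,s'>0$,
\begin{equation}\label{ball}
\Pb_\vt(h\le s)\le Cs^\beta,\qquad \Pb_\vt(h\le s,\ h_1\le s')\le C(ss')^\beta .
\end{equation}
To see this, use the coefficients of all numerators as coordinates. On the shell $i-1\le|y|<i$ they are $O(i)$, and their density is at most $Ce^{-ci^2}$. The constant coefficient of $Q$ enters $Q(\lambda)$ with factor $1$ and does not enter $Q[\lambda,\mu]$. The linear coefficient enters $Q[\lambda,\mu]$ with factor $1$. So the two events occupy volumes at most $Ci^ns^\beta$ and $Ci^n(ss')^\beta$ in the shell. Summation over $i$ gives \eqref{ball}.

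Since $F(\check\omega)\ge1$, we have $\xi+\xi(\check\omega)\le C\Phi(\omega)$. Proposition \ref{P1}(a) and \eqref{norms} give
\[
\|\check P-P\|\le C\e\,\Phi(\omega)h^{-m}=Cr_\e\Phi(\omega)\eta^{-m}.
\]
For $m\ge2$, Lemma \ref{L2} also gives $\|\check P-P\|\le Cr_\e\Phi(\omega)$. Hence
\begin{equation}\label{err}
\|\check P-P\|\le Ce^{\kappa\xi^2}r_\e G,\qquad
G=\begin{cases}\eta^{-1},&m=1,\\ F\min(1,\eta^{-m}),&m\ge2,\end{cases}
\end{equation}
and $G$ is independent of $\xi$.

We claim that
\begin{equation}\label{G}
\Pb_\vt(G>u)\le C\psi(r_\e u)^\beta,\qquad u>0 .
\end{equation}
For $m=1$ this is \eqref{ball}. For $m\ge2$ and $u\ge1$, \eqref{ball} gives
\begin{equation}\label{F}
\Pb_\vt(F>u)\le Cr_\e^\beta\Bigl[\Bigl(\frac{\ell(\Delta)}{\Delta u^{m-k}}\Bigr)^{\beta/k}{\bf 1}_{\{u<\Delta\}}+u^{-(2m+1)\beta}\Bigr].
\end{equation}
As $G\le F$ and $\ell(u)/u$ decreases, this implies \eqref{G} for $u\ge1$. For $u<1$,
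\[
\Pb_\vt(G>u)\le\Pb_\vt(F>1)+\Pb_\vt(\eta^{-m}>u)\le Cr_\e^\beta u^{-\beta/m},
\]
which is again \eqref{G}. Now condition on $\xi$ in \eqref{err} and use \eqref{doub} and \eqref{fer}:
\[
\Pb_\vt(\|\check P-P\|>r)\le C\psi(r)^\beta\,\Ex_\vt e^{2\beta\kappa\xi^2}\le C\psi(r)^\beta .
\]

The error is bounded, so its $p$-th moment is at most $\e^p+C\int_\e^Cr^{p-1}\psi(r)^\beta\dd r$. The integral up to $r_\e$ is \eqref{int}. Put $p_*=\beta(m+1-k)/k$. The remaining integral is of order $r_\e^{p+\beta}$ if $p<p_*$ and of order $(\e\ell(1/\e))^{\beta/k}$ if $p>p_*$. If $m=1$ and $p=p_*=\beta$, it is of order $\e^\beta\ln(1/\e)$. All these orders are allowed by \eqref{rate}.

It remains to consider $m\ge2$ and $p=p_*$, where this integration would lose a logarithm. We use \eqref{F} itself for $u\ge1$. Since $\beta\le p_*\le2\beta$,
\[
\Ex_\vt G^{p_*}\le Cr_\e^\beta\Bigl[1+\Bigl(\frac{\ell(\Delta)}{\Delta}\Bigr)^{\beta/k}\int_0^\Delta u^{\beta/k-1}\dd u\Bigr]\le Cr_\e^\beta\,\ell(1/\e)^{\beta/k},
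\]
with the second term absent if $\Delta=0$. We have $r_\e^{p_*+\beta}=\e^{\beta/k}$ and $p_*\le4$, so \eqref{err} and \eqref{fer} complete the proof.
\end{proof}

\subsubsection{Lower bounds}

Projection on $\Theta$ at most doubles the error, so we consider estimators $\bar\vt$ with values in $\Theta$. Fix a block and freeze the other denominators at their values for $\vt^*$. Shift $z$ so that the denominator of this block at $\vt^*$ is $z^m$. This replaces the norm of polynomials by an equivalent one. Every monic $P\in\KK[z]$ of degree $m$ close to $z^m$ now determines a point $\vt(P)\in\Theta$. For a prior $\pi$ on such polynomials put
\[
{\cal E}(\pi,r)=\int\Pb_{\vt(P)}\bigl(\|\bar P-P\|\ge r/2\bigr)\,\pi(\dd P),
\]
where $\bar P$ is the denominator of the block for $\bar\vt$. Uniform laws and Lebesgue measure are taken over $\KK$.

Suppose that two random blocks $(P_0,Q_0)$, $(P_1,Q_1)$ are defined on one auxiliary probability space and that, for some $\tau\ge1$, $w_i>0$ and priors $\pi_i$,
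\begin{equation}\label{coup}
\begin{gathered}
\|P_0-P_1\|\ge r,\qquad \|Q_0P_1-Q_1P_0\|\le C\tau\e,\qquad\|Q_i\|\le C,\\
{\rm Law}(P_i,Q_i)\le Cw_i^{-\beta}\,\pi_i\otimes{\rm Leb},\qquad i=0,1 .
\end{gathered}
\end{equation}
Complete them to systems $\omega_0,\omega_1$ by drawing the other numerators independently and uniformly from the unit balls, the same for both systems. Let $\alpha_i$ be the mean value of $\Pb_{\omega_i}(\|\bar P-P_i\|\ge r/2)$.

\begin{lemma}\label{L3}
Under \eqref{coup} we have ${\cal E}(\pi_i,r)\ge cw_i^\beta\alpha_i$ and $\alpha_0\ge e^{-C\tau^2}(3/4-\alpha_1)$. In particular,
\[
\max_i{\cal E}(\pi_i,r)\ge c\min\bigl(w_1^\beta,\ w_0^\beta e^{-C\tau^2}\bigr).
\]
\end{lemma}

\begin{proof}
The Gaussian density of the numerators is bounded below on bounded sets, uniformly in $\vt$. This gives the first inequality.

Choose $C_0$ such that $\Pb_\omega(\xi(\omega)>C_0)\le1/4$ for all $\omega$. By Lemma \ref{L1} and \eqref{norms}, $L_{\omega_0}/L_{\omega_1}\ge e^{-C\tau^2}$ on $\{\xi(\omega_1)\le C_0\}$. Since $\|\bar P-P_1\|<r/2$ implies $\|\bar P-P_0\|\ge r/2$, the second inequality follows. For the last one, distinguish $\alpha_1\ge1/2$ and $\alpha_1<1/2$.
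\end{proof}

For $m\ge2$ we obtain such pairs by moving a zero together with the pole that it almost cancels:
\begin{equation}\label{pair}
P_i=(z-\zeta_i)R+\gamma,\qquad Q_i=(z-\zeta_i)S .
\end{equation}
Here $R$ is monic of degree $m-1$, $\gamma$ is a constant and $|\zeta_i|\le2$. The polynomial $S$ is independent of them and uniform on $\{\deg S\le m-2,\ \|S-1\|\le c\}$, with $c$ so small that $|S(z)|\ge1/2$ for $|z|\le2$. We have
\[
P_0-P_1=(\zeta_1-\zeta_0)R,\qquad Q_0P_1-Q_1P_0=(\zeta_1-\zeta_0)\gamma S .
\]
The map $(\zeta,S)\mapsto(z-\zeta)S$ is injective on this domain and has Jacobian $|S(\zeta)|^\beta\asymp1$. Therefore \eqref{coup} follows from
\begin{equation}\label{coup2}
r\le|\zeta_0-\zeta_1|\le5r,\qquad|\gamma|\le C\tau\e/r,\qquad{\rm Law}(P_i,\zeta_i)\le Cw_i^{-\beta}\,\pi_i\otimes{\rm Leb}.
\end{equation}

\begin{theorem}\label{T2}
Under conditions ${\cal A}$, for every estimator $\bar\vt$, all $\e\le r\le c$ and $p>0$,
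\[
\sup_{\vt\in\Theta}\Pb_\vt(|\bar\vt-\vt|>r)\ge c\Psi_\e(r),\qquad
\sup_{\vt\in\Theta}\Ex_\vt|\bar\vt-\vt|^p\ge c{\cal R}_\e(p).
\]
\end{theorem}

\begin{proof}
For each block and each $\e\le r\le c$ we find a prior with
\begin{equation}\label{goal}
{\cal E}(\pi,r)\ge c\psi(r)^\beta,
\end{equation}
and the prior will be the same for all $r\in[\e,r_\e]$. This suffices. The first assertion follows by \eqref{par} and \eqref{doub}. Integration over $[\e,r_\e]$ under the common prior bounds the $p$-th moment below by a multiple of \eqref{int}. The choice $r=c$ gives the third term of \eqref{rate}.

{\it Simple root.} Let $m=1$. Take $P_0=z-\lambda$ with $\lambda$ uniform on $\{|\lambda|\le c\}$, and $P_1=P_0-r$. Let $Q_0=Q_1$ be an independent constant, uniform on the ball of radius $w=\e/r$. Then \eqref{coup} holds with $\tau=1$, $w_i=w$ and both priors uniform on $\{|\lambda|\le2c\}$. Lemma \ref{L3} gives \eqref{goal}.

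{\it One cluster.} Let $m\ge2$ and $\e\le r\le r_\e$. Put $w=(\e/r)^{1/m}\in[r_\e,1]$ and
\[
{\cal B}_s=\{z^m+a_1z^{m-1}+\dots+a_m:\ |a_l|\le s\,r_\e^l,\ 1\le l\le m\}.
\]
Take independent $P_0$ and $\zeta_0$, uniform on ${\cal B}_1$ and on $\{|\zeta|\le w\}$. Define $R$ and $\gamma$ by dividing $P_0$ by $z-\zeta_0$, and put $\zeta_1=\zeta_0+r$. Then $|\gamma|\le(m+1)w^m=(m+1)\e/r$.

The coefficient of $z^{m-l}$ in $R$ is at most $mw^{l-1}$ in modulus, and $rw^{l-1}=\e w^{l-1-m}\le r_\e^l$. Hence $P_1=P_0-rR\in{\cal B}_{m+1}$. For fixed $\zeta_0$ the map $P_0\mapsto P_1$ is affine with a unit triangular linear part, so it preserves volume. Thus \eqref{coup2} holds with $\tau=1$, $w_i=w$ and both priors uniform on ${\cal B}_{m+1}$. This prior does not depend on $r$, and Lemma \ref{L3} gives \eqref{goal}.

{\it Two clusters.} Let $m\ge2$, $r_\e\le r\le c$ and $u=r/r_\e$. Take integers $j_0,j_1\ge0$ with $j_0+j_1=m-1$ and a number $1\le\tau\le u^{m+1}$. Put
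\[
v=\tau u^{-m-1}\le1,\qquad s_i=v^{1/(j_i+1)} .
\]
We first work at unit scale, with the points $z_0=0$ and $z_1=3$. Let $R_{i,l}$ be the Taylor coefficients of $R$ at $z_i$. By Hermite interpolation, those with $l<j_i$, $i=0,1$, are affine coordinates on the monic polynomials of degree $m-1$. Define the boxes
\[
{\cal K}_M=\{(R,\gamma):\ |R_{i,l}|\le Ms_i^{j_i-l}\ \ (0\le l<j_i,\ i=0,1),\quad|\gamma|\le Mv\}.
\]
Take $(R,\gamma)$ uniform on ${\cal K}_1$ and, independently, $\zeta_i$ uniform on $\{|\zeta-z_i|\le s_i\}$. The polynomial $R$ is bounded, so $|R_{i,l}|\le Cs_i^{j_i-l}$ also for $l=j_i$.

Fix $i$ and write $R^\circ=(R-R(z_i))/(z-z_i)$. Then $P_i=(z-z_i)\tilde R+\tilde\gamma$, where
\[
\tilde R=R-(\zeta_i-z_i)R^\circ,\qquad\tilde\gamma=\gamma-(\zeta_i-z_i)R(z_i).
\]
We check that $(\tilde R,\tilde\gamma)\in{\cal K}_M$ for a constant $M$. First, $s_i|R(z_i)|\le Cs_i^{j_i+1}=Cv$. Next, the Taylor coefficient of order $l<j_i$ of $s_iR^\circ$ at $z_i$ is $s_iR_{i,l+1}=O(s_i^{j_i-l})$. Finally, its coefficient of order $l<j_{i'}$ at the other point $z_{i'}$ is at most
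\[
Cs_i\Bigl(\max_{l'\le l}|R_{i',l'}|+|R(z_i)|\Bigr)\le C\bigl(s_{i'}^{j_{i'}-l}+v\bigr)\le Cs_{i'}^{j_{i'}-l}.
\]
For fixed $\zeta_i$ the map $(R,\gamma)\mapsto(\tilde R,\tilde\gamma)$ is affine with a unit triangular linear part in the monomial basis. Let $\pi_i$ be the law of $(z-z_i)\tilde R+\tilde\gamma$ when $(\tilde R,\tilde\gamma)$ is uniform on ${\cal K}_M$. It follows that the conditional law of $P_i$ given $\zeta_i$ is at most $M^{\beta m}\pi_i$.

Now replace $\zeta_i$, $R(z)$, $\gamma$ by $r\zeta_i$, $r^{m-1}R(z/r)$, $r^m\gamma$, and dilate the priors in the same way. All roots become $O(r)$, so the priors correspond to points of $\Theta$. Since $r^mv=\tau\e/r$, we obtain \eqref{coup2} with
\begin{equation}\label{w}
w_i=r\,v^{1/(j_i+1)} .
\end{equation}

If $m$ is odd, take $j_0=j_1=k-1$ and $\tau=1$. Then $w_0=w_1=\psi(r)$.

If $m=2k$, take $j_0=k$, $j_1=k-1$ and $\tau=\max(1,c_1\sqrt{\ln u})$ with $0<c_1\le1$. Then $w_1\asymp\psi(r)$. As $\tau\le u$,
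\[
w_0/w_1=v^{-1/(k(k+1))}\ge u^{2/(k+1)},\qquad e^{-C\tau^2}\ge e^{-C}u^{-Cc_1^2}.
\]
The constant $C$ does not depend on $c_1$. For small $c_1$ we therefore have $w_0^\beta e^{-C\tau^2}\ge cw_1^\beta$.

For both parities, Lemma \ref{L3} gives \eqref{goal} for one of the two priors.
\end{proof}

Theorems \ref{T1} and \ref{T2} with $m=n$, $\beta=1$ and $p=2$ prove \eqref{main}.

\subsubsection{Maximum likelihood estimator}

The MLE $\hat\vt$ is any measurable maximizer over $\Theta$ of
\[
L(\vt,X)=\int L_{\vt,y}(X)\,\varphi(y)\,\dd y,
\]
where $\varphi$ is the density of $Y_0$. This function is continuous in $\vt$ by Lemma \ref{L1} and dominated convergence. Put $\nu=\min_j\beta_j/m_j$ and define the corrected MLE
\[
\vt^\star=\begin{cases}\hat\vt,&\text{if }|\hat\vt-\check\vt|\le\sqrt\e,\\ \check\vt,&\text{otherwise}.\end{cases}
\]

\begin{theorem}\label{T3}
Under conditions ${\cal A}$, for $\e\le r\le c$ and $p>\nu$,
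\[
\sup_{\vt\in\Theta}\Pb_\vt(|\hat\vt-\vt|>r)\asymp(\e/r)^\nu,\qquad\sup_{\vt\in\Theta}\Ex_\vt|\hat\vt-\vt|^p\asymp\e^\nu .
\]
The estimator $\vt^\star$ satisfies both bounds of Theorem \ref{T1}, and $\sup_\vt\Pb_\vt(\vt^\star\ne\hat\vt)\le C\e^{\nu/2}$.
\end{theorem}

\begin{proof}
Let $\omega=(\vt,y)$ be the true system. Put $d(\vt')=\min_{y'}\|g_{\vt',y'}-g_\omega\|_2$, and let the minimum be attained at $y_*$. By orthogonality,
\[
\|g_{\vt',y'}-g_\omega\|_2^2\ge d(\vt')^2+c|y'-y_*|^2 .
\]
Integrate the upper bound of Lemma \ref{L1} over all $y'$, and the lower bound with $\vt'=\vt$ over $|y'-y|\le\e$. This gives
\[
\frac{L(\vt',X)}{L_\omega(X)}\le C\e^ne^{C\xi^2-c\,d(\vt')^2/\e^2},\qquad
\frac{L(\vt,X)}{L_\omega(X)}\ge c\e^ne^{-C\xi^2-C|y|^2}.
\]
Since $L(\hat\vt,X)\ge L(\vt,X)$,
\begin{equation}\label{fit}
d(\hat\vt)\le C\e\,\xi\,(1+|y|).
\end{equation}
By \eqref{norms} and Proposition \ref{P1}(a), $\|\hat P-P\|\le C\e\xi h^{-m}$ in each block. Now \eqref{ball} and the independence of $\xi$ and $h$ give the upper bound $C(\e/r)^\nu$ for all $r\ge\e$.

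For the lower bound take a block with $\beta/m=\nu$. If $m=1$, or if $r/r_\e$ is bounded by a constant, Theorem \ref{T2} applies. Otherwise use the construction with two clusters, with $j_0=m-1$, $j_1=0$ and a large constant $\tau$. By \eqref{w}, $w_0=(\tau\e/r)^{1/m}$.

We show that $\alpha_1\le1/2$ for the MLE. The initial value of $\omega_1$ is bounded. So by \eqref{fit} and \eqref{norms} there is a numerator $\hat Q$ such that $N=Q_1\hat P-\hat QP_1$ satisfies $\|N\|\le C\e\xi(\omega_1)$. From \eqref{pair} we have $RQ_1=(P_1-\gamma)S$, and hence
\[
RN\equiv-\gamma S\,(\hat P-P_1)\pmod{P_1}.
\]
At the roots of $P_1$ we have $|S|\ge1/2$. Interpolation as in Proposition \ref{P1}(a) gives
\[
\|\hat P-P_1\|\le C\e\,\xi(\omega_1)/|\gamma| .
\]
The constant $\gamma$ is uniform on the ball of radius $\tau\e/r$. Therefore
\[
\alpha_1\le\Pb\bigl(|\gamma|\le\sqrt\tau\,\e/r\bigr)+\sup_\omega\Pb_\omega\bigl(\xi(\omega)\ge c\sqrt\tau\bigr)\le C\tau^{-1/2}\le1/2
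\]
for large $\tau$. Lemma \ref{L3} now gives ${\cal E}(\pi_0,r)\ge cw_0^\beta\ge c(\e/r)^\nu$. This proves the assertion on deviations. The upper bound on the moments follows by integration, and the lower bound by taking $r=c$.

Finally,
\[
|\vt^\star-\vt|\le|\check\vt-\vt|+\min\bigl(\sqrt\e,|\hat\vt-\vt|\bigr).
\]
In every block $\sqrt\e\le r_\e$, so $\Psi_\e(r)=(\e/r)^\nu$ on $[\e,\sqrt\e]$. The last term thus has tail at most $C\Psi_\e(r)$ and, by \eqref{int}, $p$-th moment at most $C{\cal R}_\e(p)$. The deviation bounds for $\hat\vt$ and $\check\vt$ at $r=\sqrt\e/2$ give the estimate of $\Pb_\vt(\vt^\star\ne\hat\vt)$.
\end{proof}

Under ${\cal A}_1$ we have $\nu=1/n$, which proves \eqref{mainML}. If all roots are simple and nonreal, then $\nu=2$. Integration of the deviation bound then gives the mean square error $O(\e^2\ln(1/\e))$, which is sharp by Theorem \ref{T2}. This completes the table in the Introduction.

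\section{Discussion}

With a Gaussian initial value, the mean square order $\e^2$ is not attainable in any neighbourhood of any parameter value. The risk is produced by rare initial values which almost fail to excite one mode. The orders do not depend on $B$, so the state noise does not help to excite this mode. Limit distributions cannot detect the effect: $\hat\vt$ and $\vt^\star$ coincide with probability tending to one, uniformly in $\vt$, and yet their maximal risks can differ by a power of $\e$.

The construction of a preliminary estimator is singled out in \cite{Kut25} as the main question for multidimensional systems. Since $T$ is arbitrary, $\check\vt$ can be computed on any fixed learning interval. It then has error of order $\e$ in probability, uniformly on $\Theta$, and moments of the best possible orders. It does require a global minimization, and we do not know a recurrent estimator with the same properties.

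Our results give orders and not exact constants. It would also be interesting to treat several outputs, or several trajectories with independent initial values. A pole is then invisible only if all numerators nearly vanish at it, and we expect different exponents.

\end{document}
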